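# Extremal moments of every order in balanced job cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ jobs is cloned on $r$ of $c$ servers, each server holds $k$ jobs, and an exchangeable random set of servers responds. Sarmasarkar and Pillai found the assignments of least and largest variance in the number of distinct jobs received, provided certain designs exist. They asked about higher moments and about near-extremal substitutes for missing designs. We prove that when $k\mid n$, the repetition assignment maximizes every integer power moment and every factorial moment of the number of jobs received. Without assuming $k\mid n$, we bound every monotone convex function of the number of lost jobs by comparison with repetition, using a shift of $k-1$ jobs that is sharp for increasing functions. Hence one explicit assignment maximizes every central $L^t$-norm up to an additive $4k$. Finally, for fixed $k,r,t\ge2$ and all large admissible $c$, assignments of girth greater than $2t$ exist and minimize the first $t$ moments of the number of lost jobs.

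## I. Introduction

A master server that cannot split its jobs can still protect them against slow workers, or stragglers, by giving each job to several servers. The outcome is measured by the number $d$ of distinct jobs that come back, or by the number $L=n-d$ of jobs lost.

If all jobs have equally many copies and all servers have equal loads, the mean of $d$ does not depend on where the copies are placed. Sarmasarkar and Pillai [1] therefore studied the variance. Their main theorem [1, Theorem 5] states that a generalization of block designs minimizes it and that repetition maximizes it, whenever these assignments exist. They close with two questions. Do the results extend to the $t$-th moment, possibly through $t$-designs? Do small modifications of the designs give near-extremal variance when the designs do not exist?

The variance depends only on the overlaps of pairs of jobs, and one convexity inequality controls it. Higher moments of $d$ involve overlaps of many jobs, with alternating signs. We handle them mainly by exposing the servers one at a time.

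## II. Our contributions

We work in the model of [1]. The number $x$ of responding servers has an arbitrary law, and given $x$, all sets of $x$ servers are equally likely. All comparisons are among balanced assignments with the same parameters.

a) If $k\mid n$, which is exactly when repetition is possible, repetition maximizes $\mathbb E[d^t]$ and $\mathbb E\binom dt$ for **every** integer $t\ge1$ (Theorem 3). The case $t=2$ is the maximal half of the theorem of [1].

b) For **all** parameters, we compare every monotone convex function of $L$ with its value under repetition, up to a shift of $k-1$ (Theorem 4). An explicit modification of repetition then maximizes $(\mathbb E|d-\mathbb Ed|^t)^{1/t}$ for all real $t\ge1$, up to an additive $4k$ (Theorem 5). Some error is necessary: repetition can fail to maximize each even central moment above the variance.

c) Block designs of strength $t$ minimize the first $t$ moments of $L$ (Theorem 1), although they need not minimize those of $d$. The case $t=2$ of Theorem 1 is the minimal half of the theorem of [1]. For fixed $k,r,t\ge2$ and large admissible $c$, we find minimizers of the first $t$ moments of $L$ with no existence hypothesis (Theorem 2).

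### A. Roadmap

Sections IV and V fix the notation and record formulas for the moments. Section VI treats fixed $x$, and Section VII treats random $x$. The longer proofs are in the Appendix.

## III. Related work

For independent failures, Bermond, Jean-Marie, Mazauric and Yu [2] showed that well balanced designs minimize the variance of the number of available files. Our expansion (3) is a higher-order analogue of their reduction to counts of shared server sets.

Repetition is a standard scheme in gradient coding [3]. Behrouzi-Far and Soljanin [4] study its mean completion time, comparing it with overlapping batches in a system of six workers. Zderzhikov and Shabanov [5] recently proved that when $k\mid n$ and $k$-sets of coupons are drawn independently, the uniform law on a partition maximizes the probability of a complete collection. This is the analogue, for sampling with replacement, of the case $t=n$ of Theorem 3. Their result also allows unbalanced laws, which we do not consider.

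For independent stragglers, the indicators of the received jobs form a read-$k$ family. Finner's inequality [6] then shows that repetition maximizes $\mathbb E e^{\theta d}$, and Chernoff-type bounds hold [7]. Product moments over a random index set are used for such families in [8]. An inequality between moment generating functions does not order individual moments or general convex functions. Our results also need no independence.

Large girth is known to be asymptotically extremal for several partition functions of regular graphs; see Csikvári [9] and the work of Ruozzi discussed there. The principle that short cycles decide exact counting problems in large regular graphs appears in [10]. Theorem 2 follows this principle, and its existence part uses the switching argument of Erdős and Sachs [11].

## IV. Preliminaries and Notation

Jobs are indexed by $[n]$ and servers by $[c]$. An assignment $D$ is a bipartite graph joining each server $v$ to the set $K_v$ of its jobs. Its *girth* is the length of its shortest cycle. For $T\subseteq[n]$, let $N(T)$ be the set of servers holding a job of $T$. We write $u_+=\max(u,0)$.

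**Definition 1** ([1]). $D$ is a *balanced $(n,k,r,c)$ assignment* if every server has degree $k$ and every job has degree $r$.

Such an assignment exists exactly when $k\le n$ and $nr=kc$, and we call these parameters *admissible*. For example, the *cyclic* assignment gives server $v$ the jobs $vk,\dots,vk+k-1$ modulo $n$. Throughout,
$$m=\lfloor n/k\rfloor=\lfloor c/r\rfloor .$$

**Definition 2.** If $k\mid n$, the *repetition assignment* $R$ splits the jobs into $m$ batches of size $k$ and gives each batch to its own $r$ servers. For any admissible parameters, the *near-repetition assignment* $R^\circ$ forms $m-1$ such batches and places the remaining jobs cyclically on the remaining servers.

The remaining jobs number between $k$ and $2k-1$, so $R^\circ$ always exists. Up to relabelling, $R$ is the only balanced assignment in which any two jobs share $0$ or $r$ servers. It is called stretched compact in [1].

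If $\hat S$ is the set of responding servers, then $d=|\bigcup_{v\in\hat S}K_v|$ and $L=n-d$. We write $\mathbb E_{D,x}$ for expectation when $\hat S$ is a uniformly random $x$-set.

## V. The Moments

For integers $t\ge1$ and $u\ge0$,
$$u^t=\sum_{s=1}^t \sigma(t,s)\binom us ,\tag{1}$$
where $\sigma(t,s)>0$ counts the surjections from $[t]$ to $[s]$. Inequalities between factorial moments therefore pass to power moments.

For a set $T$ of jobs, put
$$\delta_v(T)=(|T\cap K_v|-1)_+,\qquad \delta(T)=\sum_v\delta_v(T)=r|T|-|N(T)|,$$
and let $S_{t,j}(D)=\sum_{|T|=t}\binom{\delta(T)}j$.

**Lemma 1.** *Every balanced assignment $D$ satisfies*
$$\binom cx\,\mathbb E_{D,x}\binom Lt=\sum_{|T|=t}\binom{c-|N(T)|}{x}.\tag{2}$$
*If $c\ge rt$, then also*
$$\binom cx\,\mathbb E_{D,x}\binom Lt=\sum_{j\ge0}\binom{c-rt}{x-j}S_{t,j}(D).\tag{3}$$

*Proof.* All jobs of $T$ are lost exactly when $\hat S$ avoids $N(T)$, which gives (2). Vandermonde's identity applied to $c-|N(T)|=(c-rt)+\delta(T)$ gives (3). ∎

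For $t=1$ this recovers the fact from [1] that the mean does not depend on $D$. So $\mathbb E[d^2]$, $\mathbb E[L^2]$ and the variance have the same optimizers. From the third moment on, $d$ and $L$ must be distinguished.

## VI. Results on extreme moments for fixed $x$

### A. Minimal moments of $L$

**Definition 3.** A balanced assignment is *$t$-proximally compact* if, for each $s\le t$, the numbers $|N(T)|$ with $|T|=s$ differ by at most one.

For $t=2$ this is the notion of [1]. Suppose that the sets $K_v$ form a $t$-design, meaning that $t\le k$ and all $t$-sets of jobs lie on equally many servers. The same then holds for each smaller size, and inclusion–exclusion shows that the assignment is $t$-proximally compact.

**Theorem 1.** *A $t$-proximally compact assignment, if one exists, minimizes $\mathbb E_{D,x}\binom Ls$ and $\mathbb E_{D,x}[L^s]$ among balanced assignments, for all $s\le t$ and all $x$.*

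*Proof.* We extend the convexity argument of [1]. The sum $\sum_{|T|=s}(c-|N(T)|)=c\binom{n-k}s$ does not depend on $D$. The function $u\mapsto\binom ux$ is convex on the nonnegative integers. Hence (2) is least when the numbers $|N(T)|$ differ by at most one. Now apply (1). ∎

**Example 1.** Theorem 1 fails with $d$ in place of $L$. Take $(n,k,r,c)=(7,3,15,35)$ and $x=2$. Compare the 3-design of all triples with five copies of the Fano plane. Both are 2-designs, so their first two moments agree. For $t=3$, the sum in (2) is $35\binom42=210$ for the first and $28\binom52=280$ for the second. The Fano assignment therefore has the smaller $\mathbb E[d^3]$.

For fixed $k,r\ge2$ and large $c$, some pairs of jobs share a server and others do not, so there is not even a 2-design. The next theorem covers this range.

**Theorem 2.** *Fix $k,r,t\ge2$. There is $c_0=c_0(k,r,t)$ such that the following hold for all admissible $(n,k,r,c)$ with $c\ge c_0$.*

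1. *Balanced assignments of girth greater than $2t$ exist.*
2. *Each of them minimizes $\mathbb E_{D,x}\binom Ls$ and $\mathbb E_{D,x}[L^s]$ among balanced assignments, for all $s\le t$ and all $x$.*
3. *If $t\le x\le c-rt$, they are the only minimizers of $\mathbb E_{D,x}[L^t]$.*

The proof, in Appendix A, minimizes each $S_{t,j}$ in (3) separately. For $j<t$, every cycle of length at most $2j$ adds at least order $n^{t-j}$ to $S_{t,j}$, while it disturbs the acyclic contribution by only $O(n^{t-j-1})$.

### B. Maximal moments of $d$

**Theorem 3.** *Let $k\mid n$. For every balanced assignment $D$, every $x$ and every integer $t\ge1$,*
$$\mathbb E_{D,x}\binom dt\le\mathbb E_{R,x}\binom dt\qquad\text{and}\qquad\mathbb E_{D,x}[d^t]\le\mathbb E_{R,x}[d^t].$$
*If $t\ge2$ and $2\le x\le c-r$, the second inequality is strict unless $D=R$ up to relabelling.*

The full proof is in Appendix B.

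*Proof sketch.* Draw $t$ random jobs and try to certify that all were received. When a drawn job is not yet certified, probe its servers until one responds. Such a round has at most $r$ probes and certifies at most $k$ new jobs. Repetition meets both limits in every round. The process can be arranged so that the joint law of the number of rounds and the string of answers does not depend on $D$. ∎

Taking $t=n$ shows that repetition also maximizes the probability that no job is lost.

### C. Convex functions of $L$

We now drop the hypothesis $k\mid n$. Fix $m$ disjoint groups of $r$ servers, and let $W$ be the number of groups in which no server responds. The law of $W$ does not depend on the assignment. If $k\mid n$, then $kW$ has the law of $L$ under $R$.

**Theorem 4.** *For every balanced assignment $D$, every $x$ and every convex $f:\mathbb R\to\mathbb R$,*
$$\mathbb E_{D,x}f(L)\le\mathbb E_xf(kW+k-1)\quad\text{if $f$ is nondecreasing,}\tag{4}$$
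$$\mathbb E_{D,x}f(L)\le\mathbb E_xf(kW-k+1)\quad\text{if $f$ is nonincreasing.}\tag{5}$$

The full proof is in Appendix C.

*Proof sketch.* Let the servers respond one at a time. The processes $L/k$ and $W$ decay at the same proportional rate. The first has decrements in $[0,1]$ and the second in $\{0,1\}$. The expectations of the functions $(W-j)_+$ and $(j-W)_+$ obey a linear recursion. After a shift by $1-1/k$, those for $L/k$ obey the corresponding inequality. ∎

**Example 2.** For no $k\ge2$ can the shift in (4) be reduced in general. Take $r=k$, and let $D$ consist of $k$ disjoint copies of a balanced $(2k-1,k,k,2k-1)$ assignment. Let exactly $2k-1$ servers straggle. Then $W\le1$, whereas $L=2k-1$ with positive probability. So a shift $\eta<k-1$ fails for $f(u)=(u-k-\eta)_+$.

## VII. A random number of non-stragglers

Let $x$ have an arbitrary law $\mathcal P$, and let $\hat S$ be uniform given $x$. Independent straggling with probability $p$ is the case $\mathcal P=\mathrm{Bin}(c,1-p)$. Write $\mathbb E_D$ for the expectation in this model, and put
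$$M_t(D)=\big(\mathbb E_D|d-\mathbb E_Dd|^t\big)^{1/t}.$$

**Theorem 5.** *Let $\mathcal P$ be arbitrary.*

1. *Theorems 1–4 hold with $x\sim\mathcal P$, under the same hypotheses on the parameters. Each uniqueness statement holds if $\mathcal P$ gives positive mass to its stated range of $x$.*
2. *For all admissible parameters, every balanced $D$ and every real $t\ge1$,*
$$M_t(D)\le M_t(R^\circ)+4k-3 .$$
*If $k\mid n$, then $M_t(D)\le M_t(R)+2(k-1)$.*

The proof is in Appendix D.

For independent stragglers, the $m-1$ full batches give $M_2(R^\circ)^2\ge k^2(m-1)p^r(1-p^r)$. Hence, for $m\ge2$, $0<p<1$ and all $t\ge2$,
$$1\le\frac{\max_DM_t(D)}{M_t(R^\circ)}\le1+\frac{4}{\sqrt{(m-1)p^r(1-p^r)}} .$$
The ratio tends to $1$, uniformly in $t$ and $k$, when $mp^r(1-p^r)\to\infty$. For the largest variance, this answers the near-extremality question of [1].

**Example 3.** The error in Theorem 5 cannot be removed, even when $k\mid n$. Take $(n,k,r,c)=(6,2,2,6)$. Let $x=3$ with probability $5/6$ and $x=6$ otherwise. Under $R$, the loss is $0$ or $2$ with equal probability, so $M_t(R)=1$.

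Let $D$ have the vertices of two disjoint triangles as servers and their edges as jobs. Its loss is $0,1,3$ with probabilities $\frac16,\frac34,\frac1{12}$. Thus $M_t(D)^t=(2^t+2)/12$, which exceeds $1$ for every $t\ge4$.

## VIII. Conclusion

The extremal variance theorem of [1] is the second-order case of two statements about all orders. Repetition, when it exists, maximizes the moments of the number of jobs received. Designs, and assignments of large girth in large systems, minimize the corresponding moments of the number lost. For central moments, near-repetition is maximal up to $O(k)$ in norm for all parameters.

We have not determined the exact maximizers when $k\nmid n$, the minimizers of $\mathbb E[d^t]$ for $t\ge3$, or the best shift in (5). It would also be interesting to know whether part 2 of Theorem 2 holds whenever an assignment of girth greater than $2t$ exists.

## References

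[1] S. Sarmasarkar and H. Pillai, "Optimal moments on redundancies in job cloning," arXiv:2402.12584.

[2] J.-C. Bermond, A. Jean-Marie, D. Mazauric and J. Yu, "Well balanced designs for data placement," *J. Combin. Des.*, 2016.

[3] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[4] A. Behrouzi-Far and E. Soljanin, "Efficient replication for straggler mitigation in distributed computing," arXiv:2006.02318.

[5] N. I. Zderzhikov and D. A. Shabanov, "Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings," arXiv:2611.38970.

[6] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[7] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, "A tail bound for read-$k$ families of functions," arXiv:1205.1478.

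[8] M. Saks, A. Srinivasan and R. Valieva, "Concentration from product moments via an additional element of randomness," arXiv:2608.04125.

[9] P. Csikvári, "Extremal regular graphs: the case of the infinite regular tree," arXiv:1612.01295.

[10] E. Davies, M. Jenssen and W. Perkins, "A proof of the upper matching conjecture for large graphs," *J. Combin. Theory Ser. B*, 2021.

[11] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, 1963.

## Appendix

### A. Proof of Theorem 2

Implied constants depend only on $k,r,t$. We assume $c\ge rt$. Graph maps send jobs to jobs and servers to servers.

**Step 1: existence.** Choose a balanced assignment of largest girth $g$, and among these one with the fewest $g$-cycles. Suppose $g\le2t$, and let $iv$ be an edge of a $g$-cycle, with $i$ a job. Degrees are bounded, so for large $c$ there is an edge $i'v'$ whose ends are at distance greater than $2t$ from both $i$ and $v$. Replace $iv,i'v'$ by $iv',i'v$. The result is balanced.

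Suppose a cycle of length at most $g$ uses a new edge. Deleting the new edges from it leaves old paths, none of which joins $\{i,v\}$ to $\{i',v'\}$. So the cycle contains both new edges and an old $i$–$v$ path avoiding $iv$. That path has length at least $g-1$, which is impossible. The switch thus destroys a $g$-cycle and creates no cycle of length at most $g$, contradicting our choice.

Fix $G$ of girth greater than $2t$ and any balanced $D$. We show that $S_{t,j}(D)\ge S_{t,j}(G)$ for all $j$.

For $j=0$ the two sides are equal. In $G$, the $rt$ edges at a $t$-set $T$ form a forest on $t+|N(T)|$ vertices, so $\delta(T)\le t-1$. Hence $S_{t,j}(G)=0$ for $j\ge t$. It remains to treat $1\le j\le t-1$. Fix such a $j$, and let $Z$ be the number of cycles of $D$ with at most $j$ servers.

**Step 2: counting small subgraphs.** Let $H$ be a bipartite graph with at most $j$ servers, at most $kj$ jobs and $\kappa\ge1$ components. We claim that the number of injective homomorphisms from $H$ to $D$ is
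$$\operatorname{inj}(H,D)=\nu_H+O(Zn^{\kappa-1}),\tag{6}$$
where $\nu_H$ depends only on $H$ and $(n,k,r,c)$.

If $H$ contains a cycle, that cycle maps onto one of the $Z$ cycles. Its component then has $O(Z)$ embeddings and every other component has $O(n)$. So (6) holds with $\nu_H=0$.

For forests, use induction on the number of vertices. Since $D$ is balanced, the number of all homomorphisms from a forest $H$ depends only on $H$ and the parameters. It equals $\sum_\pi\operatorname{inj}(H/\pi,D)$, where $\pi$ ranges over the vertex partitions that respect the two sides. Every proper quotient has fewer vertices and at most $\kappa$ components. This proves (6).

**Step 3: the acyclic contribution.** For a set $U$ of servers, let $H_U$ be the subgraph formed by all edges at $U$. Put
$$\Phi(U)=\sum_{|T|=t}\ \sum_{(j_v)}\ \prod_{v\in U}\binom{\delta_v(T)}{j_v},$$
where $(j_v)_{v\in U}$ ranges over positive integers with sum $j$. By Vandermonde's identity,
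$$S_{t,j}(D)=\sum_{1\le|U|\le j}\Phi(U).$$
For given $n$, the value $\Phi(U)$ depends only on the isomorphism type of $H_U$.

Suppose $H_U$ is a forest with $\kappa$ components and $T$ contributes to $\Phi(U)$. Let $T'$ be the set of jobs of $T$ that lie in $H_U$. Each $v\in U$ has at least $j_v+1$ neighbours in $T'$. The forest induced on $U\cup T'$ thus has at least $j+|U|$ edges and at least $\kappa$ components. Hence $|T'|\ge j+\kappa$, and so $\Phi(U)=O(n^{t-j-\kappa})$.

If every server of $H$ has degree $k$ and no job of $H$ is isolated, the number of $U$ with $H_U\cong H$ is $\operatorname{inj}(H,D)/|\operatorname{Aut}H|$. Apply (6) to $D$ and to $G$. For $G$ the error vanishes, and every $H_U$ with $|U|\le j$ is a forest. Summing over the boundedly many types gives
$$\sum_{U:\,H_U\text{ a forest}}\Phi(U)=S_{t,j}(G)+O(Zn^{t-j-1}).\tag{7}$$

**Step 4: the cyclic contribution.** Call a $t$-set $T$ *heavy* if $\delta(T)\ge j$ and $T$ contains all the jobs of some cycle with at most $j$ servers. The servers of that cycle have $\delta_v(T)\ge1$. We can therefore choose integers $0\le j_v\le\delta_v(T)$ with sum $j$ that are positive on these servers. For their support $U$, the graph $H_U$ contains the cycle, and $T$ contributes at least $1$ to $\Phi(U)$. So the terms omitted from (7) add up to at least the number of heavy sets.

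To construct heavy sets, choose one of the $Z$ cycles, and take its jobs together with any one further job. This set $T$ satisfies $|T|\le j+1$ and $\delta(T)\ge|T|-1$. While $|T|\le j$, add one job by a fixed rule, as follows.

- If some job outside $T$ shares a server with $T$, add such a job. Then $\delta$ grows by at least one.
- Otherwise every server in $N(T)$ has all its jobs in $T$, so $\delta(T)=r(1-1/k)|T|\ge|T|$. Add any job.

Both operations preserve $\delta(T)\ge|T|-1$. We reach $|T|=j+1$ with $\delta(T)\ge j$. Adding any $t-j-1$ further jobs gives a heavy set.

There are at least $Z(n-t)^{t-j}$ sequences of choices. Each heavy set arises from $O(1)$ of them, because it contains the jobs of the cycle and all the freely chosen jobs. Together with (7), this gives constants $\epsilon,C>0$ with
$$S_{t,j}(D)-S_{t,j}(G)\ge Z(\epsilon n^{t-j}-Cn^{t-j-1}).$$
For large $c$ the right side is nonnegative, and it is positive if $Z>0$.

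**Step 5: conclusion.** By (3), $G$ minimizes $\mathbb E_{D,x}\binom Lt$. The same argument applies to each $2\le s\le t$, and the mean is constant. With (1), this proves part 2.

Suppose $D$ has a cycle with $l\le t$ servers. Then $S_{t,l}(D)>S_{t,l}(G)$. For $l<t$ this follows from Step 4. For $l=t$, the jobs of the cycle form a set with $\delta\ge t$, whereas $S_{t,t}(G)=0$. If $t\le x\le c-rt$, the coefficient $\binom{c-rt}{x-l}$ in (3) is positive. With (1) and part 2, this proves part 3. ∎

### B. Proof of Theorem 3

The factorial moments vanish for $t>n$, so let $t\le n$. If $I_1,\dots,I_t$ is a uniformly random sequence of distinct jobs, independent of $\hat S$, then
$$\mathbb E_{D,x}\binom dt=\binom nt\Pr(I_1,\dots,I_t\text{ are all received}).\tag{8}$$

**The procedure.** Let $U_1,\dots,U_t$ be independent of each other and of $\hat S$, with $U_h$ uniform on $\{1,\dots,n-h+1\}$. We maintain a set of *cleared* jobs, initially empty. All unspecified choices are made by least index.

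At step $h$, list the jobs not yet drawn, with the cleared ones first. Draw the $U_h$-th job of the list and call it $I_h$. If $I_h$ is cleared, the step ends. Otherwise play a *round*: probe the previously unprobed servers of $I_h$ one at a time, stopping when one responds or none is left.

- If a server $v$ responds, the round *succeeds*. Clear exactly $k$ new jobs, including all uncleared jobs of $K_v$.
- Otherwise the round *fails*. Clear exactly $k$ new jobs, including $I_h$.

This is possible because, at the start of a round, the number of uncleared jobs is a positive multiple of $k$. After each step, every drawn job is cleared, and so is every job of every responding server probed so far.

After step $t$, probe all remaining servers. Let $J$ be the number of rounds. Let $Y\in\{0,1\}^c$ be the string of answers in order of probing, with $1$ for a response.

**The laws do not depend on $D$.** Given $\hat S$ and $U_1,\dots,U_{h-1}$, the job $I_h$ is uniform among the undrawn jobs. So (8) applies to the sequence we draw.

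If $j$ rounds precede step $h$, exactly $jk-(h-1)$ undrawn jobs are cleared. A round is therefore played at step $h$ exactly when $U_h>jk-(h-1)$. Hence $J$ is a function of $U=(U_1,\dots,U_t)$, and this function does not depend on $D$.

For fixed $U$, each probed server is determined by the earlier answers. The map $\hat S\mapsto Y$ is thus injective, so it is a bijection from the $x$-sets to the strings with $x$ ones. Consequently $Y$ is uniform on these strings and independent of $U$. The joint law of $(J,Y)$ is therefore the same for all $D$.

**The comparison.** Let $\mathcal E_j$ be the set of strings that begin with $j$ consecutive words from $\{1,\,01,\,\dots,\,0^{r-1}1\}$. Each word ends at its only $1$, so such a parsing is unique.

Suppose all drawn jobs are received. A job that starts a round has a responding server. That server is unprobed, since otherwise the job would be cleared. Every round therefore succeeds within $r$ probes, and $Y\in\mathcal E_J$. By (8),
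$$\mathbb E_{D,x}\binom dt\le\binom nt\Pr(Y\in\mathcal E_J).\tag{9}$$

Now let $D=R$. As long as all rounds have succeeded, the cleared jobs are exactly the batches of the responding servers found, and only servers of these batches have been probed. If some drawn job is lost, some round must therefore fail. The first failing round probes all $r$ servers of a new batch. It writes $0^r$ after fewer than $J$ words, so $Y\notin\mathcal E_J$.

Thus (9) is an equality for $R$. This proves the inequality for factorial moments, and (1) gives it for all power moments.

**Strictness.** Let $t\ge2$ and $2\le x\le c-r$, and suppose $\mathbb E_{D,x}[d^t]=\mathbb E_{R,x}[d^t]$. By (1) and the inequalities just proved, the second moments agree. Hence so do the values of $\mathbb E\binom L2$.

Since $r\mid c$ and $c>r$, we have $c\ge2r$. In (2), a pair of jobs sharing $u$ servers contributes $\psi(u)=\binom{c-2r+u}x$. The sum of $u$ over all pairs is $c\binom k2$ for every balanced assignment.

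If $r=1$, then $D=R$ already. Otherwise the second differences of $\psi$ on $\{0,\dots,r\}$ are nonnegative, and the last is $\binom{c-r-2}{x-2}>0$. So $\psi$ lies strictly below its chord for $0<u<r$. All pairs in $R$ lie on the chord, so equality forces every pair in $D$ to share $0$ or $r$ servers. Hence $D=R$. ∎

### C. Proof of Theorem 4

Order the servers uniformly at random. Let $w_s$ and $W_s$ be the values of $L/k$ and $W$ when the first $s$ servers respond. Put $\gamma=1-1/k$. Then $w_s$ is a nonnegative multiple of $1/k$, and
$$W_0=m\le w_0\le m+\gamma.\tag{10}$$

Fix $s<c$ and put $\alpha=r/(c-s)$. A job still lost at time $s$ has all $r$ of its servers among the remaining $c-s$. Given the first $s$ servers, the decrement $w_s-w_{s+1}$ therefore lies in $[0,1]$ and has mean $\alpha w_s$. In particular $\alpha w_s\le1$. For convex $g$, the chord bound on $[w_s-1,w_s]$ gives
$$\mathbb Eg(w_{s+1})\le\mathbb E\big[g(w_s)+\alpha w_s\big(g(w_s-1)-g(w_s)\big)\big].\tag{11}$$
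Similarly, $W_s-W_{s+1}\in\{0,1\}$ has conditional mean $\alpha W_s\le1$. So (11) holds for $W$ with equality.

**Upper functions.** For integers $j\ge0$, put
$$g_j(w)=(w-\gamma-j)_+,\qquad A_s(j)=\mathbb Eg_j(w_s),\qquad A_s^*(j)=\mathbb E(W_s-j)_+ .$$
For every nonnegative multiple $w$ of $1/k$,
$$w\,(g_j-g_{j+1})\ge(j+1)g_j-jg_{j+1}.$$
There are three cases to check.

- If $w\le j+\gamma$, both sides vanish.
- If $j+1\le w\le j+1+\gamma$, then $g_{j+1}=0$ and the claim follows from $w\ge j+1$.
- If $w\ge j+2$, the claim reads $w\ge w-\gamma$.

With $\gamma$ replaced by $0$ and $w$ an integer, each case is an equality. Since $g_j(w-1)=g_{j+1}(w)$, inequality (11) yields
$$A_{s+1}(j)\le(1-\alpha(j+1))A_s(j)+\alpha jA_s(j+1),$$
with equality for $A^*$.

We deduce $A_s(j)\le A_s^*(j)$ for all $j$ by induction on $s$, starting from (10). If $\alpha(j+1)\le1$, both coefficients are nonnegative and the step follows. Otherwise $w_{s+1}\le w_s\le1/\alpha<j+1$. Then $w_{s+1}\le j+\gamma$ and $A_{s+1}(j)=0$.

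**Lower functions.** For integers $j\ge0$, put
$$h_j(w)=(j-\gamma-w)_+,\qquad B_s(j)=\mathbb Eh_j(w_s),\qquad B_s^*(j)=\mathbb E(j-W_s)_+ .$$
For the same values of $w$,
$$w\,(h_{j+1}-h_j)\le jh_{j+1}-(j+1)h_j .$$
Again there are three cases.

- If $w\le j-\gamma$, the claim reads $w\le w+\gamma$.
- If $j-\gamma<w\le j$, then $h_j=0$ and the claim follows from $w\le j$.
- If $w>j$, then $w\ge j+1-\gamma$ and both sides vanish.

Equality holds when $\gamma$ is replaced by $0$ and $w$ is an integer. Since $h_j(w-1)=h_{j+1}(w)$, we obtain
$$B_{s+1}(j)\le(1-\alpha(j+1))B_s(j)+\alpha jB_s(j+1),$$
with equality for $B^*$.

We deduce $B_s(j)\le B_s^*(j)$ by induction, again starting from (10). The step is immediate if $\alpha(j+1)\le1$. If $\alpha>1$, then $w_s=W_s=0$ and the claim is trivial. In the remaining case $\alpha\le1<\alpha(j+1)$, we have $W_s\le j$, so $B_s^*(j+1)=B_s^*(j)+1$. We always have $B_s(j+1)\le B_s(j)+1$. Therefore
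$$B_{s+1}(j)\le(1-\alpha)B_s(j)+\alpha j\le(1-\alpha)B_s^*(j)+\alpha j=B_{s+1}^*(j).$$

**General convex functions.** Take $s=x$ and drop the subscript. We have shown
$$\mathbb E(w-\gamma-b)_+\le\mathbb E(W-b)_+,\qquad\mathbb E(b-w-\gamma)_+\le\mathbb E(b-W)_+\tag{12}$$
for integers $b\ge0$. The left sides are convex in $b$, and the right sides are affine between consecutive integers. So (12) holds for all real $b\ge0$. For $b<0$, the second inequality is trivial. The first then follows from
$$\mathbb E(w-\gamma-b)_+\le\mathbb E(w-\gamma)_+-b\le\mathbb EW-b .$$

On any finite set, a nondecreasing convex function $F$ agrees with a constant plus a nonnegative combination of functions $(\,\cdot-b)_+$. Hence $\mathbb EF(w-\gamma)\le\mathbb EF(W)$, and $F(u)=f(ku+k-1)$ gives (4).

Likewise, the functions $(b-\cdot\,)_+$ give $\mathbb EF(w+\gamma)\le\mathbb EF(W)$ for nonincreasing convex $F$. The choice $F(u)=f(ku-k+1)$ gives (5). ∎

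### D. Proof of Theorem 5

Part 1 follows by averaging over $x$, since neither the optimizers nor $c_0$ depend on $x$.

For part 2, let $\mu=\mathbb E_DL$, which is the same for all balanced $D$. Put $V=kW-\mu$ and $\eta=k-1$. Apply the averaged forms of (4) to $(u-\mu)_+^t$ and of (5) to $(\mu-u)_+^t$, and add. This gives
$$M_t(D)^t\le\mathbb E\big[(V+\eta)_+^t+(\eta-V)_+^t\big]\le\mathbb E(|V|+2\eta)^t .$$
The last step uses $a^t+b^t\le(a+b)^t$ for $a,b\ge0$, together with $(V+\eta)_++(\eta-V)_+\le|V|+2\eta$. By Minkowski's inequality,
$$M_t(D)\le\|V\|_t+2(k-1).$$
If $k\mid n$, then $\|V\|_t=M_t(R)$, which proves the second bound.

In general, define $W$ using the $m-1$ server groups of $R^\circ$ and any $r$ of its remaining servers. Let $W'$ count the groups with no response among the first $m-1$. The loss $L^\circ$ of $R^\circ$ satisfies $0\le L^\circ-kW'\le2k-1$, and $kW-kW'\in\{0,k\}$. Hence $|L^\circ-kW|\le2k-1$. It follows that $\|V\|_t\le M_t(R^\circ)+2k-1$, and so $M_t(D)\le M_t(R^\circ)+4k-3$. ∎
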